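# An Asymptotically Exact MSE Expression for Maximum Likelihood Estimation of Non-Random Parameters in the Threshold Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean square error (MSE) expression is derived for the maximum likelihood (ML) estimator of a periodic non-random parameter in Gaussian noise. It is a single weighted integral of pairwise error probabilities. Under one moment condition, its relative error vanishes as the signal-to-noise ratio (SNR) grows, uniformly over all smooth signal manifolds, whatever the number, heights and positions of their sidelobes. This holds at every parameter value for shift-invariant models and in mean absolute value otherwise. For shift-invariant models the moment condition is automatically satisfied at the threshold, which has three consequences when the threshold SNR is large. The expression gives the exact ML threshold. No estimator has an asymptotically lower threshold. The best estimator reduces the excess of the ML estimator over the Cramér-Rao bound by exactly the factor $\pi/4$. The Ziv-Zakai type expression of Mehmetcik, Orguner and Candan is shown to certify the moment condition and, in shift-invariant models, to underestimate the threshold by at most 3 dB. Both the order of the moment condition and the 3 dB figure are sharp. An extension to nuisance parameters is also given.

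## 1. Introduction

The errors of a nonlinear estimator are of two kinds. Small errors stay in the main lobe of the ambiguity function and are described by the Cramér-Rao lower bound (CRLB). Gross errors are rare, but they dominate the MSE below a certain SNR, called the threshold [1]. Small errors have an exact asymptotic theory [2]. The threshold is usually studied through bounds and approximations.

The Barankin bound [3] and the Ziv-Zakai bound (ZZB) [4, 5] both exhibit a threshold. The tightness of the ZZB is understood in the limits of low and high SNR for a fixed model [6]. A lower bound, however, cannot show that an estimator has already reached the CRLB. When the ML estimator leaves the CRLB before the bound does, it remains unclear whether the bound is loose or the estimator is suboptimal.

The standard approximation is the method of interval errors (MIE) [1, 7–10]. In its usual form, one pairwise error probability is assigned to each selected sidelobe. Mehmetcik, Orguner and Candan [11] removed the selection step by integrating the pairwise error probabilities. Their expression is exact for symmetric unimodal objective functions. They point out that neither it nor the MIE carries a guarantee in the threshold region, and they ask whether their expression has a lower bounding property.

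This paper asks whether pairwise error probabilities determine the ML performance at the threshold for arbitrary signals. We give an MSE expression that

- is asymptotically exact, including its constant, for every sidelobe pattern satisfying a moment condition,
- is valid down to the threshold predicted in [11], up to an arbitrarily small margin in dB, and can fail below it,
- gives the ML threshold of shift-invariant models and shows that no estimator improves on it,
- gives the minimum MSE of these models when its gross error term is multiplied by $\pi/4$.

The main difficulty is to show that a union of many dependent pairwise error events has the probability suggested by their sum. For codes, this question has been studied at the level of error exponents through bounds on intersections of two events [12, 13]. Exponents are also known for orthogonal signals [14] and for waveforms that behave like them [15]. We are not aware of an earlier result with exact constants that is uniform over the signal. Our main new tool is Lemma 2. It shows that Gaussian hypotheses can be told apart, under any prior, when the sum of $e^{-\mathrm{KL}}$ over all pairs is sufficiently small, KL being the Kullback-Leibler divergence.

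Several ingredients are borrowed. The proof of Lemma 2 uses the nonlinear filtering equation [16], in the manner of stochastic localization [17]. The geometric formula for the density of the ML estimate goes back to [18]. The constant $\pi/4$ is known for a fixed discrete scalar constellation at high SNR [19].

*Notation:* $Q$ is the standard normal tail function, and $\mathcal N(\cdot\,;\mu,\Sigma)$ is a Gaussian density. The average of a function over the parameter set is denoted by $\langle\cdot\rangle$. The letters $C$ and $c$ denote positive constants that may change from line to line.

## 2. Problem Definition

We consider the parametric mean model

$$
\mathbf x=\mathbf m(\bar\theta)+\mathbf v,\qquad \mathbf m=\sqrt\gamma\,\mathbf a,\qquad \mathbf v\sim\mathcal N(\mathbf 0,\mathbf I),\tag{1}
$$

where $\gamma$ is the SNR and the vectors are real. A complex model with noise variance $\sigma^2$ takes this form after multiplying by $\sqrt2/\sigma$ and stacking real and imaginary parts.

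The parameter has $J$ periodic components, such as frequency, azimuth or phase. Thus the parameter set $\Theta$ is a product of circles of circumferences $L_1,\dots,L_J\ge1$. All parameter differences, including estimation errors, are wrapped to $[-L_k/2,L_k/2)$. The first component is the parameter of interest. Parameters are measured in beamwidths, in the following sense.

**A1.** The manifold $\mathbf a$ is three times continuously differentiable. It and its partial derivatives up to order three have norm at most $\beta$, and $(\partial\mathbf a)^{\mathrm T}\partial\mathbf a\succeq\mathbf I/\beta$.

This assumption does not restrict the dimension of $\mathbf x$, the number of resolution cells, or the sidelobes.

We write $\mathrm{MSE}_{\rm ML}(\bar\theta)$ for the MSE of the ML estimate of $\bar\theta_1$. We write $\mathrm{MSE}_{\rm opt}$ for the infimum of $\langle\mathrm{MSE}\rangle$ over all estimators, biased or not. The latter is also a lower bound on the worst-case MSE of every estimator.

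For $s,t\in\Theta$ let $h=t-s$ and

$$
d=\|\mathbf m(t)-\mathbf m(s)\|,\qquad D=d^2/2,\qquad P(s,t)=Q(d/2).
$$

Here $P(s,t)$ is the probability that $t$ has a larger likelihood than the true value $s$. Let $\mathcal I_{st}=\partial\mathbf m(s)^{\mathrm T}\partial\mathbf m(t)$. Then $\mathcal I_s=\mathcal I_{ss}$ is the Fisher information, and $\mathcal C(s)=[\mathcal I_s^{-1}]_{1,1}$ is the CRLB. We also define

$$
H_s=\tfrac12(\mathcal I_s+\partial_s^2D),\qquad H_t=\tfrac12(\mathcal I_t+\partial_t^2D),\qquad g=(g_s,g_t)=\tfrac12(\partial_sD,\partial_tD).
$$

The matrices $H_s$ and $H_t$ are the curvatures of the negative log-likelihood at $s$ and $t$ when $\mathbf x$ is midway between $\mathbf m(s)$ and $\mathbf m(t)$.

Throughout, $o(1)$ denotes a quantity that tends to zero as $\gamma\to\infty$, **uniformly over all models** that satisfy the stated assumptions with the same constants. This uniformity is what makes the results apply at the threshold. The threshold SNR grows with the number of resolution cells and with the sidelobe level, so a sequence of models can stay at its threshold while $\gamma\to\infty$.

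## 3. Case of a Scalar Parameter

We use the weights

$$
w(s,t)=\det H_t\,\sqrt{\det(4\pi H_s)}\;\,\mathcal N(g;\mathbf 0,\Sigma),\qquad 
\Sigma=\begin{bmatrix}\mathcal I_s+2H_s&\mathcal I_{st}\\ \mathcal I_{st}^{\mathrm T}&\mathcal I_t\end{bmatrix},\tag{2}
$$

$$
\bar w(s,t)=\sqrt{\det\big(H_t/(8\pi)\big)},\qquad w^*(s,t)=\sqrt{\bar w(s,t)\,\bar w(t,s)}.\tag{3}
$$

All three are set to zero unless $H_s$ and $H_t$ are positive definite. The gross error term associated with a weight is

$$
\mathcal G[w](s)=\int_{|h|>\gamma^{-1/4}}h_1^2\,w(s,t)\,P(s,t)\,\mathrm dt.\tag{4}
$$

The cutoff lies inside the main lobe and does not depend on the model. In this section and the next we take $J=1$, and we use the normalized moments

$$
U_p(\gamma)=\sup_s\ \gamma^{(p+1)/2}\int_\Theta|h|^p\,P(s,t)\,\mathrm dt .
$$

**Theorem 1.** *Let $J=1$. Assume A1 and*

**A2.** *$U_{1+\epsilon}(\gamma)\le K$ for fixed constants $\epsilon\in(0,1]$ and $K$.*

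*Then*

$$
\boxed{\big\langle\,\big|\mathrm{MSE}_{\rm ML}-\mathcal C-\mathcal G[w]\big|\,\big\rangle=o(1)\,\langle\mathrm{MSE}_{\rm ML}\rangle ,}\tag{5}
$$

$$
\langle\mathrm{MSE}_{\rm ML}\rangle=(1+o(1))\,\big\langle\mathcal C+\mathcal G[\bar w]\big\rangle,\tag{6}
$$

$$
\mathrm{MSE}_{\rm opt}=(1+o(1))\,\big\langle\mathcal C+\tfrac\pi4\,\mathcal G[w^*]\big\rangle.\tag{7}
$$

**Proof:** See Appendix C. The idea is as follows. A gross error from $s$ to $t$ typically occurs when $\mathbf x$ is near the midpoint of $\mathbf m(s)$ and $\mathbf m(t)$. There, $t$ competes with all other parameter values as it would in a problem with manifold $\mathbf m/2$, that is, at an SNR 6 dB lower. The union bound for that competition can diverge at the threshold. Appendix B shows that $t$ nevertheless wins it under A2. The likelihood then has only two relevant peaks, and their contest can be evaluated exactly. ∎

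The ratio of the gross error term to the CRLB is governed by $U_2$, whereas A2 restricts only $U_{1+\epsilon}$. The theorem therefore covers SNR values at which the MSE is far above the CRLB.

We call a model *shift-invariant* if $d$ depends only on $t-s$. Examples are frequency estimation with arbitrary integer sampling times, delay estimation with an arbitrary periodic waveform, and spatial frequency estimation with an arbitrary sparse linear array on a grid.

**Corollary 1 (Shift-invariant models).** *If the model in Theorem 1 is shift-invariant, then for every $\bar\theta$*

$$
\mathrm{MSE}_{\rm ML}(\bar\theta)=(1+o(1))\,F,\qquad 
\mathrm{MSE}_{\rm opt}=(1+o(1))\Big[\mathcal C+\frac\pi4\,(F-\mathcal C)\Big],\tag{8}
$$

*where*

$$
\boxed{F=\Big(1-\frac8{3\pi}\Big)\mathcal C+\frac1{\sqrt{32\pi}}\int_{-L_1/2}^{L_1/2}h^2\,\big\|\mathbf m'(\bar\theta)+\mathbf m'(\bar\theta+h)\big\|\,P(\bar\theta,\bar\theta+h)\,\mathrm dh .}\tag{9}
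$$

**Proof:** The law of the log-likelihood ratio process is determined by $d$, so the ML error distribution does not depend on $\bar\theta$. Shift invariance also gives $\partial_t^2D=-\partial_s\partial_tD=\mathcal I_{st}$. Hence $H_s=H_t=\frac14\|\mathbf m'(s)+\mathbf m'(t)\|^2$, and $\bar w=w^*$ is the weight in (9). By dominated convergence, the range $|h|\le\gamma^{-1/4}$ contributes

$$
(1+o(1))\sqrt{\frac{\mathcal I}{8\pi}}\int_{\mathbb R}h^2\,Q\big(\sqrt{\mathcal I}\,|h|/2\big)\,\mathrm dh=(1+o(1))\frac{8}{3\pi}\,\mathcal C
$$

to the second term of (9). The claim follows from (6) and (7). ∎

## 4. Relationship to Performance Bounds and Approximations

### 4.1 Relationship to CRLB

We define the threshold of an MSE curve as the supremum of the SNR values at which it is at least $2\,\mathcal C$. The thresholds of $\mathrm{MSE}_{\rm ML}$, $\mathrm{MSE}_{\rm opt}$ and $F$ are denoted by $\gamma_{\rm ML}$, $\gamma_{\rm opt}$ and $\gamma_F$. The following result does not assume A2.

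**Proposition 1.** *Consider any sequence of one-to-one, shift-invariant manifolds that satisfy A1 with the same $\beta$ and have $\gamma_{\rm ML}\to\infty$. Then*

$$
\gamma_F/\gamma_{\rm ML}\to1,\qquad\gamma_{\rm opt}/\gamma_{\rm ML}\to1.
$$

*Moreover, for every fixed $k$, the relations (8) hold uniformly on an SNR interval $[\gamma_0,\infty)$ at whose left end $\mathrm{MSE}_{\rm ML}\ge k\,\mathcal C$.*

**Proof:** See Appendix D. ∎

In such models, a persistent gap in dB between the threshold of a lower bound and that of the ML estimator is therefore always due to the bound.

### 4.2 Relationship to ZZB

In our notation, the expression of [11] for the ML estimator is

$$
\widehat{\mathrm{MSE}}(\bar\theta)=\frac12\int_{-L_1/2}^{L_1/2}|h|\,P(\bar\theta,\bar\theta+h)\,\mathrm dh .
$$

Its average has the form of the ZZB without valley filling. Its largest ratio to the CRLB is comparable to $U_1$, which is the limiting case $\epsilon=0$ of A2.

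**Proposition 2.** *Assume A1.*

*(a) Suppose that $\widehat{\mathrm{MSE}}(\bar\theta)\le K\,\mathcal C(\bar\theta)$ for all $\bar\theta$ at SNR $\gamma$, and fix $\delta>0$. Then (5)–(7) hold uniformly at all SNR values above $(1+\delta)\gamma$. Above $(2+\delta)\gamma$, we have $\mathrm{MSE}_{\rm ML}(\bar\theta)=(1+o(1))\,\mathcal C(\bar\theta)$ for every $\bar\theta$.*

*(b) In a shift-invariant model, $\widehat{\mathrm{MSE}}\le\mathrm{MSE}_{\rm opt}$ at every SNR. In the setting of Proposition 1, the threshold $\hat\gamma$ of $\widehat{\mathrm{MSE}}$ satisfies*

$$
\hat\gamma\le\gamma_{\rm ML}\le(2+o(1))\,\hat\gamma .
$$

**Proof:** See Appendix D. The first inequality in (b) is the usual Ziv-Zakai argument on a circle; compare [20]. ∎

Example 3 shows that the factor 2 cannot be reduced.

### 4.3 Relationship to MIE

Consider an isolated sidelobe at $h_0$ in a shift-invariant model, with fixed relative curvature $\mu=D''(h_0)/D''(0)\in(0,1]$. By Laplace's method, its contribution to (9) is asymptotic to

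$$
h_0^2\,P(\bar\theta,\bar\theta+h_0)\,\sqrt{\frac{1+\mu}{2\mu}} .
$$

The pairwise form of the MIE omits the last factor. It has the correct constant only when the sidelobe is as sharp as the main lobe. Expression (9) also covers flat and merging sidelobes.

## 5. Extension to Models with Nuisance Parameters

For general $J$, the factor $\sqrt\gamma\,|h|$ in A2 is replaced by the normalized volume

$$
V(|h|)=\prod_{k=1}^J\big(1+\sqrt\gamma\,\min(|h|,L_k)\big).
$$

**Theorem 2.** *Fix $J$. Assume A1 and*

**A2′.** *$\displaystyle\sup_s\gamma^{J/2}\int_\Theta V(|h|)^{1+\epsilon}P(s,t)\,\mathrm dt\le K$ for fixed $\epsilon\in(0,1]$ and $K$.*

*Then (5)–(7) hold with the error terms replaced by the additive error $o(\mathcal E)$, where*

$$
\mathcal E=\gamma^{-1}+\gamma^{J/2}\Big\langle\int_\Theta|h|^2P(s,t)\,\mathrm dt\Big\rangle .
$$

**Proof:** See Appendix C. ∎

**Remark 1.** Suppose that the nuisance parameters have bounded range, $L_2,\dots,L_J\le\beta$. Suppose also that $\|\mathbf a(t)-\mathbf a(s)\|\ge\min(|h|,1)/\beta$. Then the pairs with $\gamma^{-1/4}<|h|\le\gamma^{2J}$ make a negligible contribution to all the integrals above. For larger $|h|$ we have $|h|\le2|h_1|$ and $V^{3/2}\le C\gamma h_1^2$. Consequently A2′ holds whenever $\sup_s\gamma^{1+J/2}\int h_1^2P\,\mathrm dt$ is bounded. By (C.2) below, the errors are again relative errors. If the model is shift-invariant, then $H_s=H_t$, and the $\pi/4$ law persists.

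## 6. Application to Frequency Estimation

Let $x_n=Ae^{j\bar\omega n}+v_n$ for $n=0,\dots,N-1$, with complex noise variance $\sigma^2$. We take $\gamma=2N|A|^2/\sigma^2$ and $\theta_1=N\omega$, so that $L_1=2\pi N$. Let $N\to\infty$ with $\gamma/\ln N\to\alpha$.

**Example 1 (Known amplitude).** Here $d^2=2\gamma(1-R(h))$, where $R(h)=N^{-1}\sum_n\cos(nh/N)$, and $\mathcal I\sim\gamma/3$. Summation by parts shows that $R$ and $R''$ are $O(1/|h|)$. For $|h|\ge\gamma^2$ we therefore have

$$
P\sim e^{-\gamma/4}/\sqrt{\pi\gamma},\qquad H_t\sim\gamma/6 .
$$

The remaining sidelobes contribute $o(\mathcal C)$. Assumption A2 holds if $\alpha>8$, and the MSE of the frequency estimate is then

$$
\mathrm{MSE}_{\rm ML}\sim\frac3{\gamma N^2}+\frac{\pi^2}{6\sqrt3}\,N e^{-\gamma/4}.
$$

The ML and optimal thresholds are both asymptotic to $12\ln N$, while $\hat\gamma\sim8\ln N$.

**Example 2 (Unknown complex amplitude).** The ML estimate is the periodogram peak, whether or not $|A|$ is known. We apply Theorem 2 with the phase as the second parameter. Now $\det\mathcal I\sim\gamma^2/12$, and $H_t\sim\mathcal I/2$ for $|h_1|\ge\gamma^2$. For $\alpha>8$ we obtain

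$$
\mathrm{MSE}_{\rm ML}\sim\frac{12}{\gamma N^2}+\frac{\pi^2}{3}\,\sqrt{\frac{\pi\gamma}{48}}\;\frac N2\,e^{-\gamma/4}.
$$

The classical approximation [7] computes the outlier probability from $N$ orthogonal bins, which gives at most $\frac N2e^{-\gamma/4}$. It misses the unbounded factor $\sqrt{\pi\gamma/48}$.

**Example 3 (A grating lobe).** In Example 1, let $N$ be even and multiply the signal power of sample $n$ by $1+\frac12(-1)^n$. Then $R(h)$ is replaced by $R(h)+\frac12R(h-\pi N)$. Apart from an $o(1)$ term, the sidelobes contribute

$$
N^{o(1)}\big(N^pe^{-\gamma/8}+N^{p+1}e^{-\gamma/4}\big)
$$

to $U_p$. Taking $p=1$ gives $\hat\gamma\sim8\ln N$. Taking $p=2$ and using Appendix D gives $\gamma_{\rm ML}\sim16\ln N$. The factor 2 in Proposition 2 is thus attained.

**Remark 2 (A2 is sharp).** In Example 1, take $2<\alpha<8$. The moment $U_{1-\epsilon}$ is bounded if $\alpha>8-4\epsilon$, yet (8) fails.

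To see this, let $b=\sqrt{2\ln N}$ and $X_h=\mathbf x^{\mathrm T}\mathbf a(\bar\theta+h)$. Note that $\sqrt\gamma/2<b<\sqrt\gamma$. An error with $|h|\ge\gamma^2$ requires $X_h\ge X_0$. It therefore requires

$$
X_0\le b\qquad\text{or}\qquad(b-\sqrt\gamma)X_0+bX_h\ge(2b-\sqrt\gamma)\,b .
$$

The first event has probability $Q(\sqrt\gamma-b)$. By the Gaussian supremum bound quoted in Appendix A, the second has probability at most $N^{o(1)}e^{-(\sqrt\gamma-b)^2/2-b^2/2}$ on each unit interval of $h$. The gross error probability is thus at most $N^{o(1)}e^{-(\sqrt\gamma-b)^2/2}$, the familiar exponent of orthogonal signals [14]. This is smaller than the value $N^{1+o(1)}e^{-\gamma/4}$ implied by (9) by the factor $N^{o(1)}e^{-(b-\sqrt\gamma/2)^2}\to0$.

## 7. Conclusions

Pairwise error probabilities, weighted by the curvature of the likelihood, give the asymptotically exact MSE of the ML estimator of a scalar parameter down to the threshold predicted in [11]. For shift-invariant models this range contains the true threshold. There the ML threshold is asymptotically the best possible, and optimal estimation multiplies the gross error term by $\pi/4$.

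The results have three limitations. They are asymptotic, and no rate of convergence or numerical accuracy at moderate SNR is claimed. Without shift invariance, (5) controls the average absolute error and leaves room for exceptional parameter values. Finally, with two wide-range parameters the threshold lies on the boundary of A2′, and that case is not settled here. An extension to misspecified objective functions would need a replacement for Lemma 2.

## Appendix A. Preliminary Estimates

In the appendices the parameter is multiplied by $\sqrt\gamma$. This leaves $P$, $w\,\mathrm dt$ and all ratios of MSE values unchanged. We call a pair $(s,t)$ *far* if $|h|>\gamma^{1/4}$ in the new units. Assumption A2′ now reads $\sup_s\int V^{1+\epsilon}P\,\mathrm dt\le K$. For $J=1$ it is equivalent to A2, up to a change of $K$.

We take $\gamma$ large. Let $f_s$ be the density of $\mathbf x$ when the true value is $s$, and put

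$$
\mathcal L(r)=-\tfrac12\|\mathbf x-\mathbf m(r)\|^2,\qquad\boldsymbol\Delta=\mathbf m(t)-\mathbf m(s),\qquad B(s,t)=e^{-d^2/8}.
$$

**Consequences of A1.** Derivatives of $\mathbf m$ of order $i\le3$ have norm at most $C\gamma^{(1-i)/2}$, and $\mathcal I_s\succeq\mathbf I/\beta$. Hence $d\le C\sqrt\gamma$ for all pairs, and $d\ge c|h|$ for $|h|\le c\sqrt\gamma$. The matrices $\mathcal I_s,\mathcal I_t,\mathcal I_{st},H_s,H_t$ are bounded and have gradients $O(\gamma^{-1/2})$. The weights are bounded too; for $w$ this follows from $\det\Sigma\ge\det\mathcal I_t\,\det(2H_s)$.

The Hessian of $D$ in $(s,t)$ is the bounded matrix

$$
M=\begin{bmatrix}2H_s-\mathcal I_s&-\mathcal I_{st}\\-\mathcal I_{st}^{\mathrm T}&2H_t-\mathcal I_t\end{bmatrix}.
$$

A linear function averages to its central value over a ball, so Jensen's inequality gives

$$
B(s,t)\le C\int_{|r-t|\le1}B(s,r)\,\mathrm dr .\tag{A.1}
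$$

The same holds with integration in both variables.

The ratio of $P$ to $B/(1+d)$ is bounded above and below. Separating the cases $d^2\ge8k\ln(2+|h|)$ and $d^2<8k\ln(2+|h|)$ gives, for every fixed $k$,

$$
B\le C_k\sqrt{\ln(2+|h|)}\;P+(2+|h|)^{-k}.\tag{A.2}
$$

**Consequences of A2′.** We have $c(1+|h|)\le V(|h|)\le(1+|h|)^J$. Thus (A.2), followed by (A.1), gives

$$
\sup_s\int V^{1+\epsilon/2}B\,\mathrm dt\le C,\qquad B\le\frac C{1+|h|}.\tag{A.3}
$$

It follows that $(1+d)^2\ge c\ln(2+|h|)$ and that $d\to\infty$ uniformly on far pairs. It also follows that $\mathbf m$ is one-to-one and that the volume of $\Theta$ satisfies $|\Theta|\le e^{C\gamma}$.

**Gaussian suprema.** Let $Y$ be a centered Gaussian process on a unit ball of $\mathbb R^J$. Suppose that its variance is at most $v$ and that $\mathbb E(Y_r-Y_{r'})^2\le Cv|r-r'|^2$. The Dudley and Borell-TIS inequalities [21] give

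$$
\Pr\big(\sup|Y|>C'\sqrt v+y\big)\le2e^{-y^2/(2v)} .
$$

Let $\mathbf z$ be standard normal. On any ball of radius $\sqrt\gamma$, this bound gives $\sup_r\|\mathbf z^{\mathrm T}\partial^2\mathbf m(r)\|=O_P(\gamma^{-1/2})$. When $|\Theta|\le e^{C\gamma}$, a union bound shows that the supremum over all of $\Theta$ is at most $C$ with probability $1-o(1)$.

**The midpoint law.** Let $\mathbb P_{st}$ be the law of $\mathbf x=\frac12(\mathbf m(s)+\mathbf m(t))+\mathbf z$. Its density is $\sqrt{f_sf_t}/B$. Under this law,

$$
u\triangleq\mathcal L(t)-\mathcal L(s)=\mathbf z^{\mathrm T}\boldsymbol\Delta,\qquad
\xi=(\xi_s,\xi_t)\triangleq(\nabla\mathcal L(s),\nabla\mathcal L(t))\sim\mathcal N\left(-g,\begin{bmatrix}\mathcal I_s&\mathcal I_{st}\\\mathcal I_{st}^{\mathrm T}&\mathcal I_t\end{bmatrix}\right).\tag{A.4}
$$

The covariance of $\xi$ with $u$ is $(-2g_s,2g_t)$.

**Two densities.** The ML estimate is almost surely unique, since almost every point has a unique nearest point in a compact set. Apply the area formula to the map $(t,\mathbf n)\mapsto\mathbf m(t)+\mathbf n$, where $\mathbf n$ is normal to the manifold at $t$. This shows that the ML estimate has density

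$$
p(t|s)=\phi_{\xi_t}(0)\;\mathbb E_s\big[\,|\det\nabla^2\mathcal L(t)|\,\mathbb 1\{t\text{ maximizes }\mathcal L\}\ \big|\ \xi_t=0\big],\tag{A.5}
$$

where $\phi_{\xi_t}$ is the density of $\nabla\mathcal L(t)$ under $f_s$.

Under the uniform prior, a sample from the posterior has conditional density, given the true value $s$,

$$
\kappa(s,t)=\int\frac{f_sf_t}{\int f_r\,\mathrm dr}\,\mathrm d\mathbf x=B\;\mathbb E_{st}[1/\Omega],\qquad\Omega=\int_\Theta e^{\mathcal L(r)-(\mathcal L(s)+\mathcal L(t))/2}\,\mathrm dr .
$$

**Lemma 1.** *For all pairs, $p(t|s)\le CP(s,t)$ and $\kappa(s,t)\le CP(s,t)$.*

**Proof:** Let $\tau$ be the length of the projection of $\boldsymbol\Delta$ on the tangent space at $t$. Then $\phi_{\xi_t}(0)\le Ce^{-\tau^2/2}$, and the conditional mean of the determinant in (A.5) is bounded. If $\tau^2\ge d^2/3$, this already gives $p\le Ce^{-d^2/6}\le CP$.

Otherwise, let $\zeta$ be the noise component along the normal part of $\boldsymbol\Delta$. Given $\xi_t=0$, the event $\mathcal L(t)\ge\mathcal L(s)$ is the event

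$$
\zeta\ge b\triangleq\frac{d^2/2-\tau^2}{\sqrt{d^2-\tau^2}} .
$$

Here $d/6\le b\le d\le C\sqrt\gamma$ and $\tau^2+b^2\ge d^2/4$. Given $\zeta$ as well, the mean of the determinant is at most $C(1+|\zeta|/\sqrt\gamma)^J$. Therefore $p\le Ce^{-\tau^2/2}Q(b)\le CB/(1+d)\le CP$.

For the second bound, let $\mathbf e_t$ be the average of $\mathbf m(r)-\mathbf m(t)$ over $|r-t|\le1$, so that $\|\mathbf e_t\|\le C/\sqrt\gamma$. Under $\mathbb P_{st}$, the average of $\mathcal L(r)-\mathcal L(t)$ over this ball is $\mathbf z^{\mathrm T}\mathbf e_t+O(1)$. Jensen's inequality at $t$ and at $s$ gives

$$
1/\Omega\le Ce^{-|u|/2}\big(e^{-\mathbf z^{\mathrm T}\mathbf e_s}+e^{-\mathbf z^{\mathrm T}\mathbf e_t}\big).\tag{A.6}
$$

Each exponential in the bracket has bounded mean and, used as a weight, only shifts the mean of $u$. Since $u$ has variance $d^2$, we get $\mathbb E_{st}[1/\Omega]\le C/(1+d)$. ∎

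## Appendix B. Posterior Concentration at One Quarter of the SNR

**Lemma 2.** *Let $S$ have an arbitrary distribution $\Pi$ on a disjoint union of at most $n$ cells $E_i$. Let $\mathbf b$ be a bounded vector function with $\|\mathbf b(s)-\mathbf b(r)\|\le r_0$ within each cell. Observe $\mathbf y=\mathbf b(S)+\mathbf z$, and let $T$ be an independent sample from the posterior. Then, for every measurable set $\mathcal A$ of pairs and every $\lambda\in(0,\frac12]$,*

$$
\Pr\big((S,T)\in\mathcal A\big)\le n^{16\lambda}\sum_{i,j}\ \sup_{\mathcal A\cap(E_i\times E_j)}e^{-\|\mathbf b(s)-\mathbf b(t)\|^2/2}+2\big(2+e^{r_0^2}\big)\,n^{-\lambda^2}.
$$

*The supremum over an empty set is taken to be zero.*

**Proof:** Realize $\mathbf y$ as the endpoint of $\mathbf y_\tau=\tau\mathbf b(S)+\mathbf z_\tau$, $0\le\tau\le1$, where $\mathbf z_\tau$ is a Brownian motion. The endpoint is a sufficient statistic. Let $\Lambda_\tau(s)$ be the posterior density with respect to $\Pi$ at time $\tau$, and let $\hat{\mathbf b}_\tau$ be the posterior mean of $\mathbf b(S)$.

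The innovation process $\mathbf w_\tau=\mathbf y_\tau-\int_0^\tau\hat{\mathbf b}$ is a Brownian motion [16], and Itô's formula gives

$$
\mathrm d\Lambda_\tau(s)=\Lambda_\tau(s)\,(\mathbf b(s)-\hat{\mathbf b}_\tau)^{\mathrm T}\mathrm d\mathbf w_\tau .
$$

Put $\Lambda=\Lambda_1$ and $A(s)=\frac12\int_0^1\|\mathbf b(s)-\hat{\mathbf b}_\tau\|^2\,\mathrm d\tau$. The random variable

$$
\Lambda(s)\Lambda(t)\exp\Big(-\int_0^1(\mathbf b(s)-\hat{\mathbf b}_\tau)^{\mathrm T}(\mathbf b(t)-\hat{\mathbf b}_\tau)\,\mathrm d\tau\Big)
$$

is a stochastic exponential with bounded integrand $\mathbf b(s)+\mathbf b(t)-2\hat{\mathbf b}_\tau$, so it has mean one. The integral in it equals $A(s)+A(t)-\frac12\|\mathbf b(s)-\mathbf b(t)\|^2$. Hence

$$
\mathbb E\big[\Lambda(s)\Lambda(t)\,e^{-A(s)-A(t)}\big]=e^{-\|\mathbf b(s)-\mathbf b(t)\|^2/2}.\tag{B.1}
$$

Write $\Pi_i=\Pi(E_i)$, and call $s\in E_i$ *good* if $e^{A(s)}\le n^{8\lambda}/\Pi_i$. Given the observation path, $(S,T)$ has law $\Lambda(s)\Lambda(t)\,\Pi(\mathrm ds)\Pi(\mathrm dt)$. By (B.1), the probability that $(S,T)\in\mathcal A$ with both points good is at most the first term of the bound.

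Since $S$ and $T$ are exchangeable given the path, it remains to bound the probability that $S$ is not good. Let $E_i$ be the cell containing $S$. There are three cases.

1. The event $\Pi_i<n^{-2}$ has probability at most $1/n$.

2. By convexity, $\Pi_i\Lambda(s)$ is at most the $\Pi$-average over $r\in E_i$ of the likelihood ratio of $s$ to $r$. Given $S=s$, each such ratio has mean at most $e^{r_0^2}$. Thus the event $\Lambda(S)>n^\lambda/\Pi_i$ has probability at most $e^{r_0^2}n^{-\lambda}$.

3. Given $S=s$, we have $\ln\Lambda(s)-A(s)=\int_0^1(\mathbf b(s)-\hat{\mathbf b}_\tau)^{\mathrm T}\mathrm d\mathbf z_\tau$. This martingale has quadratic variation $2A(s)$, so $\Lambda(s)^{-\lambda}e^{\lambda(1-\lambda)A(s)}$ has conditional mean one. If $s$ is not good and neither of the first two events occurs, this variable is at least
$$
n^{-\lambda^2+8\lambda^2(1-\lambda)}\,\Pi_i^{\lambda^2}\ge n^{\lambda^2}.
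$$
By Markov's inequality, this case has probability at most $n^{-\lambda^2}$.

Adding the three probabilities and doubling gives the second term. ∎

**Lemma 3.** *Assume A1 and A2′, and let $\eta=(\epsilon/64)^2$. Let $S$ have any prior $\Pi$ on $\Theta$. Observe $\frac12\mathbf m(S)+\mathbf z$, and let $T$ be a posterior sample. Then $\Pr(|S-T|\ge\rho)\le C\rho^{-\eta}$ for all $\rho\ge4$.*

**Proof:** We may assume that $\rho$ does not exceed the diameter of $\Theta$. Partition $\Theta$ into boxes with sides between 1 and 2.

Suppose first that $\Pi$ is supported in a ball of radius $3\rho$. This ball meets at most $n=CV(\rho)$ boxes. Apply Lemma 2 with $\mathbf b=\mathbf m/2$, $\lambda=\epsilon/64$ and $\mathcal A=\{|h|\ge\rho\}$. The exponential in that lemma is then $B(s,t)$. By (A.1) and (A.3), the sum over pairs of boxes is at most

$$
CV(\rho)\,\sup_s\int_{|h|\ge\rho/2}B\,\mathrm dt\le CV(\rho)^{-\epsilon/2}.
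$$

Since $16\lambda=\epsilon/4$ and $V(\rho)\ge c\rho$, the claim follows for such priors.

For a general prior, choose a maximal $\rho$-separated set of centers, and let $W_j$ be the balls of radius $3\rho$ around them. These balls have bounded overlap, and every pair at distance less than $2\rho$ lies in one of them. Conditioning the prior on $W_j$ can only increase the posterior probability of a subset of $W_j$. The first part therefore gives

$$
\Pr\big(S,T\in W_j,\ |S-T|\ge\rho\big)\le C\,\Pi(W_j)\,\rho^{-\eta}.
$$

Summing over $j$ yields $\Pr(\rho\le|S-T|<2\rho)\le C\rho^{-\eta}$. Summing over the scales $\rho,2\rho,4\rho,\dots$ completes the proof. ∎

## Appendix C. Proof of Theorems 1 and 2

It suffices to take an arbitrary sequence of admissible models with $\gamma\to\infty$ and to prove the claims along a subsequence. Put $R=\gamma^{1/8}$.

**Step 1: A reference distribution on pairs.** Let

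$$
\ell(h)=\frac{(2+|h|)^2}{\sqrt{\ln(2+|h|)}},\qquad Z=\iint\ell B\,\mathrm ds\,\mathrm dt,\qquad q=\frac{h_1^2P}{\ell B}.
$$

By (A.3), $q$ is bounded. By (A.2), $c|\Theta|\le Z\le C|\Theta|\,\mathcal E$, where now $\mathcal E=1+\langle\int|h|^2P\,\mathrm dt\rangle$. We must show that the errors, integrated over the true value, are $o(Z)$.

If the far pairs contribute $o(Z)$ to $Z$, then all gross error terms are $o(Z)$, by Lemma 1 and the boundedness of the weights. In Steps 2–4 we may therefore assume that their share of $Z$ is bounded away from zero. Let $\nu$ be the probability distribution on far pairs with density proportional to $\ell B$.

**Step 2: Typical pairs.** Let $\chi=(\mathcal I_s,\mathcal I_t,\mathcal I_{st},H_s,H_t,q)$. This vector is bounded, and its gradient in $(s,t)$ is $o(1)$ on far pairs. For the last entry this holds because $|\nabla q|\le C(1/|h|+1/d)$.

We have $\nabla B=-gB/2$, $\nabla g=M/2$ and $\nabla\ln\ell=o(1)$. For a smooth function $\varphi(g,\chi)$ with bounded gradient, integration by parts gives

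$$
\mathbb E_\nu[\,g\varphi-M\nabla_g\varphi\,]=o(1)\,(1+\mathbb E_\nu|\varphi|).
$$

The boundary term is negligible because $B\le e^{-c\sqrt\gamma}$ at $|h|=\gamma^{1/4}$.

Taking for $\varphi$ the coordinates of $g$ shows that $\mathbb E_\nu|g|^2$ is bounded. Along a subsequence, $(g,\chi)$ therefore converges in distribution. Now take $\varphi=e^{j\omega^{\mathrm T}g}\psi(\chi)$ with $\psi$ smooth. In the limit, the conditional characteristic function $\Phi$ of $g$ given $\chi$ satisfies $\nabla\Phi(\omega)=-M\omega\,\Phi(\omega)$. As in Stein's characterization of the normal law, it follows that in the limit

$$
M\succeq0,\qquad g\,|\,\chi\sim\mathcal N(\mathbf 0,M).\tag{C.1}
$$

In particular $H_s,H_t\succeq\mathbf I/(2\beta)$ in the limit, and the weights are continuous there. This gives

$$
\min\big(\langle\mathcal G[\bar w]\rangle,\langle\mathcal G[w^*]\rangle\big)\ge(16\pi\beta)^{-J/2}\Big\langle\int_{\rm far}h_1^2P\,\mathrm dt\Big\rangle-o(\mathcal E).\tag{C.2}
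$$

Moreover $\Sigma+M=\operatorname{diag}(4H_s,2H_t)$. Under (C.1) we thus have

$$
\mathbb E[w\,|\,\chi]=\frac{\det H_t\,\sqrt{\det(4\pi H_s)}}{\sqrt{\det(8\pi H_s)\,\det(4\pi H_t)}}=\bar w.\tag{C.3}
$$

**Step 3: There is no third peak.** Under $\mathbb P_{st}$, the estimates of Appendix A give $-\nabla^2\mathcal L(r)=H_t+O_P(R/\sqrt\gamma)$ uniformly for $|r-t|\le2R$. Since $R^3/\sqrt\gamma\to0$,

$$
\mathcal L(t+y)=\mathcal L(t)+\xi_t^{\mathrm T}y-\tfrac12y^{\mathrm T}H_t\,y+o_P(1)\quad\text{uniformly for }|y|\le2R.\tag{C.4}
$$

The same holds at $s$. In addition, $\|\nabla^2\mathcal L\|\le C$ on all of $\Theta$ with probability $1-o(1)$.

Draw $(s,t)$ with density $\ell B/Z$, and then draw $\mathbf x$ from $\mathbb P_{st}$. Given $s$, the vector $\mathbf x-\frac12\mathbf m(s)$ is an observation of $t$ of the kind considered in Lemma 3. The posterior density of $t$ at $r$ is proportional to $\ell(r-s)e^{\mathcal L(r)/2}$. By Lemma 3, its mass outside $|r-t|<R$ is $o_P(1)$. This remains true when $(s,t)\sim\nu$, because far pairs have probability bounded away from zero.

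By (C.4) and Step 2, the integral of $e^{(\mathcal L(r)-\mathcal L(t))/2}$ over $|r-t|<R$ is $O_P(1)$. On that ball $\ell(r-s)\le C\ell(h)$, while $\ell(r-s)\ge c\,\ell(h)$ whenever $|r-s|\ge|h|/3$. Therefore

$$
\int_{|r-t|\ge R,\ |r-s|\ge|h|/3}e^{(\mathcal L(r)-\mathcal L(t))/2}\,\mathrm dr=o_P(1).
$$

Let $\mathcal R_t=\{r:2R\le|r-t|\le|r-s|\}$. The unit ball around any point of $\mathcal R_t$ lies in this domain of integration. By the global Hessian bound and Jensen's inequality, the integrand is thus $o_P(1)$ uniformly on $\mathcal R_t$. It follows that

$$
\Gamma_t\triangleq\sup_{\mathcal R_t}e^{\mathcal L(r)-\mathcal L(t)}+\int_{\mathcal R_t}e^{\mathcal L(r)-\mathcal L(t)}\,\mathrm dr=o_P(1).
$$

The joint law of $(s,t,\mathbf x)$ is symmetric in $s$ and $t$, so $\Gamma\triangleq\Gamma_s+\Gamma_t=o_P(1)$. The sets $\mathcal R_s$ and $\mathcal R_t$ cover everything outside the balls of radius $2R$ around $s$ and $t$.

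**Step 4: The contest between two peaks.** Consider a deterministic sequence of far pairs along which $(g,\chi)$ converges, the limits of $H_s$ and $H_t$ are positive definite, and $\Gamma\to0$ in $\mathbb P_{st}$-probability. By Steps 2 and 3, a function of the pair that tends to zero along all such sequences tends to zero in $\nu$-probability.

We first show that $\Gamma\to0$ survives conditioning. Write $\mathbf z=\mathbf z_0+\mathbf z_1$, where $\mathbf z_1$ is the projection on a given subspace. Differences of $\mathcal L$ are affine in $\mathbf z$, so $\Gamma$ is convex in $\mathbf z$.

Fix $\mathbf z_0$. If $\Gamma>\delta$ at some $\mathbf z_1$ of norm at most $a$, then $\Gamma>\delta$ on a half-space of Gaussian measure at least $Q(a)$. Hence

$$
\mathbb P_{st}\Big(\sup_{\|\mathbf z_1\|\le a}\Gamma>\delta\Big)\le\frac{\mathbb P_{st}(\Gamma>\delta)}{Q(a)}\to0 .
$$

By (A.4), $u/d$ is asymptotically independent of $\xi$. Conditioning on a fixed value of $u$, with or without $\xi_t=0$, therefore sets a projection of $\mathbf z$ of dimension at most $J+1$ to a bounded vector. So $\Gamma=o_P(1)$ under either conditioning. The expansions (C.4) also persist, since a bounded change of $\mathbf z$ changes $\nabla^2\mathcal L$ by $O(\gamma^{-1/2})$.

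*The ML estimator.* Since $f_s=e^{-u/2}\sqrt{f_sf_t}$, formula (A.5) becomes

$$
p(t|s)=B\int_0^\infty e^{-u/2}\,\phi(0,u)\;\mathbb E_{st}\big[\,|\det\nabla^2\mathcal L(t)|\,\mathbb 1\{t\text{ maximizes }\mathcal L\}\ \big|\ \xi_t=0,\,u\big]\,\mathrm du ,
$$

where $\phi$ is the joint density of $(\xi_t,u)$ under $\mathbb P_{st}$. The ratio $B\phi(0,u)/P$ is bounded, and for fixed $u$ it equals $\frac12\mathcal N(g_t;0,\mathcal I_t)+o(1)$. The determinant converges in conditional mean to $\det H_t$, and its conditional mean is at most $C(1+u)^J$.

With probability $1-o(1)$, the point $t$ maximizes $\mathcal L$ on its own ball by concavity, and the maximum of $\mathcal L$ is not outside the two balls. The maximum on the ball around $s$ is $\mathcal L(s)+\frac12\xi_s^{\mathrm T}H_s^{-1}\xi_s+o_P(1)$. For almost every $u$, the indicator can thus be replaced by $\mathbb 1\{u>\frac12\xi_s^{\mathrm T}H_s^{-1}\xi_s\}$. Dominated convergence gives

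$$
\frac{p(t|s)}{P}=\det H_t\;\mathcal N(g_t;0,\mathcal I_t)\;\mathbb E\big[e^{-\xi_s^{\mathrm T}H_s^{-1}\xi_s/4}\,\big|\,\xi_t=0\big]+o(1)=w+o(1).\tag{C.5}
$$

The last equality holds because the exponential is $\sqrt{\det(4\pi H_s)}\,\mathcal N(\xi_s;0,2H_s)$, and Gaussian convolution adds $2H_s$ to the first block of the covariance in (A.4).

*The posterior sample.* Given $u$, (C.4) and $\Gamma=o_P(1)$ yield

$$
\Omega=\Omega_se^{-u/2}+\Omega_te^{u/2}+o_P(1),\qquad\Omega_t=\det\big(H_t/(2\pi)\big)^{-1/2}\,e^{\xi_t^{\mathrm T}H_t^{-1}\xi_t/2},
$$

with $\Omega_s$ defined in the same way. The bound (A.6) justifies passing to the limit in $\mathbb E_{st}[1/\Omega\,|\,u]$ and then in the integral over $u$. Using

$$
\int_{\mathbb R}\frac{\mathrm du}{\Omega_se^{-u/2}+\Omega_te^{u/2}}=\frac\pi{\sqrt{\Omega_s\Omega_t}},
$$

we obtain

$$
\kappa/P=\tfrac\pi2\,\mathbb E_{st}\big[(\Omega_s\Omega_t)^{-1/2}\big]+o(1).\tag{C.6}
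$$

When $g$ is averaged according to (C.1), the vector $\xi$ in (A.4) becomes $\mathcal N(\mathbf 0,\operatorname{diag}(2H_s,2H_t))$. The main term of (C.6) therefore has conditional mean $\frac\pi2w^*$ given $\chi$.

The ratios $p/P$ and $\kappa/P$ are bounded by Lemma 1. Multiplying (C.3), (C.5) and (C.6) by $q$ and integrating against $\nu$ shows that each of

$$
\iint_{\rm far}h_1^2\,|p-wP|,\qquad\iint_{\rm far}h_1^2\,(w-\bar w)P,\qquad\iint_{\rm far}h_1^2\,\big(\kappa-\tfrac\pi2w^*P\big)\tag{C.7}
$$

is $o(Z)$.

**Step 5: Small errors.** Under $f_s$, uniformly for $|y|\le R$,

$$
\mathcal L(s+y)-\mathcal L(s)=\xi_s^{\mathrm T}y-\tfrac12y^{\mathrm T}\mathcal I_s\,y+o_P(1),\qquad\xi_s\sim\mathcal N(\mathbf 0,\mathcal I_s).
$$

By Lemma 1 and A2′, the ML estimate and the posterior sample leave this ball with probability $o(1)$. Their errors are therefore asymptotically $\mathcal N(\mathbf 0,\mathcal I_s^{-1})$ and $\mathcal N(\mathbf 0,2\mathcal I_s^{-1})$, respectively.

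On $|h|\le\gamma^{1/4}$, both densities are at most $Ce^{-c|h|^2}$. The second moments of $h_1$ on that set are thus $\mathcal C(s)+o(1)$ and $2\,\mathcal C(s)+o(1)$, uniformly in $s$.

Together with (C.7), this proves (5) and (6) with error $o(\mathcal E)$. It also shows that a uniformly distributed true value $S$ and a posterior sample $T$ satisfy

$$
\tfrac12\,\mathbb E(T_1-S_1)^2=\big\langle\mathcal C+\tfrac\pi4\mathcal G[w^*]\big\rangle+o(\mathcal E).\tag{C.8}
$$

**Step 6: The optimal estimator.** On a line, the left side of (C.8) would equal the minimum MSE. We check that wrapping changes this only by $o(\mathcal E)$.

For any estimator, let $e$ and $e'$ be the wrapped differences between the estimate and $S_1$ and $T_1$. They are independent and identically distributed given $\mathbf x$, and $|T_1-S_1|\le|e-e'|$. Hence $\frac12\mathbb E(T_1-S_1)^2\le\mathbb Ee^2$, which is the lower bound.

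For the upper bound, write $L=L_1$ and fix $\delta<1/20$. Draw another posterior sample $T'$. Cut the first circle at a point chosen uniformly within $\delta L$ of the antipode of $T_1'$, and use the posterior mean on the resulting interval. With $a=|T_1-S_1|$, the MSE of this estimator is at most

$$
\tfrac12\mathbb Ea^2+\tfrac12\,\mathbb E\big[L(L-2a)\,\mathbb 1\{\text{the cut is on the short arc from }S_1\text{ to }T_1\}\big].
$$

The indicator vanishes unless $T_1'$ is at least $L/5$ away from $S_1$ or from $T_1$. By (C.8), this event has probability at most $C\mathcal E/L^2$. On this event there are three cases.

- If $a\le\delta^2L$, the cut falls on the arc with conditional probability at most $\delta$.
- If $T_1'$ is within $\delta^2L$ of $S_1$ or $T_1$, a cut on the arc forces $L-2a\le4\delta L$.
- Otherwise, the three exchangeable points are more than $2R$ apart, and two of them differ by at least $L/5$ in the first coordinate. To bound this probability, replace $1/\Omega$ in $\kappa$ by $\Omega_{\rm out}/\Omega^2$, where $\Omega_{\rm out}$ is the part of $\Omega$ outside the two balls. Given $u$, we have $\Omega_{\rm out}=o_P(1)$. The argument of Step 4 then shows that the probability is $o(\mathcal E)/L^2$.

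The second term is therefore at most $C\delta\mathcal E+o(\mathcal E)$. Since $\delta$ is arbitrary, Theorem 2 follows.

For $J=1$, (C.2) shows that $\mathcal E$ is at most a constant multiple of the main terms in (6) and (7). This proves Theorem 1. ∎

## Appendix D. Proofs of Propositions 1 and 2

By A1, the pairs that are not far contribute at most $C$ to $U_p$.

**Lemma 4.** *Fix $p'\ge p\ge1$ and $\lambda_0>p'/p$. If $U_p(\gamma)\le K$, then the far pairs contribute $o(1)$ to $U_{p'}(\lambda\gamma)$, uniformly in $\lambda\ge\lambda_0$.*

**Proof:** By (A.2) and (A.1), $B\le|h|^{-p+o(1)}$ for $|h|\ge c\sqrt\gamma$. Multiplying the SNR by $\lambda$ multiplies lengths by $\sqrt\lambda$. It multiplies $P$ by at most $B^{\lambda-1}$, because $Q(y)e^{y^2/2}$ is decreasing. These pairs thus contribute at most

$$
K\lambda^{(p'+1)/2}\,(c\sqrt\gamma)^{\,p'-p-(\lambda-1)(p-o(1))}=o(1).
$$

The other far pairs lie in the main lobe, where $P\le e^{-c|h|^2}$. ∎

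**Proof of Proposition 1.** Fix a large $K$, and let $\gamma_0$ be the supremum of the SNR values at which $U_2\ge K$, or zero if there are none. It is finite because the manifold is one-to-one.

Suppose that $\gamma_0$ stays bounded along a subsequence. Then $U_2(\gamma_{\rm ML}/2)\le K$. Lemma 4 and Corollary 1 give $\mathrm{MSE}_{\rm ML}/\mathcal C\to1$ uniformly above $\frac34\gamma_{\rm ML}$, which is a contradiction. Hence $\gamma_0\to\infty$.

On $[\gamma_0,\infty)$, A2 holds with $\epsilon=1$, so (8) holds uniformly there. By continuity, $U_2(\gamma_0)=K$. By (C.2), each of the ratios

$$
\mathrm{MSE}_{\rm ML}/\mathcal C,\qquad\mathrm{MSE}_{\rm opt}/\mathcal C,\qquad F/\mathcal C
$$

is at least $cK-C-o(1)$ at $\gamma_0$, where $c$ and $C$ depend only on $\beta$. For large $K$, this exceeds $\max(2,k)$.

By Lemma 4, all three ratios tend to one uniformly above $(1+\delta)\gamma_0$, for every $\delta>0$. All three thresholds therefore eventually lie in $[\gamma_0,(1+\delta)\gamma_0]$. ∎

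**Proof of Proposition 2.** (a) The hypothesis bounds $U_1(\gamma)$. Lemma 4 with $p=1$ and $p'=1+\min(\delta,1)/2$ gives A2 above $(1+\delta)\gamma$. With $p'=2$, it shows that far pairs contribute $o(1)$ to $U_2$ above $(2+\delta)\gamma$. Lemma 1 and Step 5 then give the pointwise statement.

(b) Let $e$ be the error of any estimator under the uniform prior, and let $0<h<L_1/2$. Test $s$ against $s+h$ by choosing the value nearer to the estimate. Averaging over $s$ and comparing with the optimal test gives

$$
\Pr\big(|e|\ge h/2\big)+\Pr\big(|e|\ge(L_1-h)/2\big)\ge2P(0,h).
$$

Multiply by $h/2$ and integrate over $(0,L_1/2)$. The right side becomes $\widehat{\mathrm{MSE}}$. Since $h\le L_1-h$, the left side is at most $\int_0^{L_1/2}2y\Pr(|e|\ge y)\,\mathrm dy=\mathbb Ee^2$. This proves the lower bound, and hence $\hat\gamma\le\gamma_{\rm ML}$.

Finally, suppose that $\hat\gamma<\gamma_{\rm ML}/(2+2\delta)$ along a subsequence. Part (a), applied at the SNR $\gamma_{\rm ML}/(2+2\delta)$, then contradicts the definition of $\gamma_{\rm ML}$. ∎
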